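# Optimal Trajectory-Aware Certified Decentralized Unlearning via Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized unlearning must reproduce the model that a network would have learned without a departed client. That client supplied data, and it also relayed other clients' updates. The trajectory-based sensitivity bound of Wu et al. (2026a) misses the second role, and we show that it is false. We then determine, up to a universal constant, the best certificate that can be read from a training trajectory. It is the cost of the cheapest rerouting of the departed client's traffic through the surviving network. This holds for every trajectory and every dynamic topology, with convex or non-convex smooth losses. It yields a certified algorithm with checkpoint selection and sequential requests.

For convex losses, we prove a tight bound on the noise needed by an average client, with no connectivity assumption. We also show that the spectral gap does not determine this noise. Adding second-neighbor links to a ring of $N$ clients changes the gap by a constant factor, yet can reduce the necessary noise by a factor $N/\log^{3/2}N$.

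## 1. Introduction

In decentralized learning, clients train a common model by alternating local SGD steps with gossip averaging (Lian et al., 2017). A client that withdraws may ask for its influence to be erased. Certified unlearning makes this precise: the released model must be $(\epsilon,\delta)$-indistinguishable from one retrained without the client (Guo et al., 2020). The usual approach bounds the distance to the retrained model and hides that distance with noise.

Wu et al. (2026a) proposed TRACE-DU, which reads this bound from the recorded trajectory. Their proposal raises two questions. How accurately does a trajectory determine the retrained model? And which property of the network decides how much noise is needed? Our answers rest on three observations.

**(1). A client is also a relay.** Retraining without a client changes the mixing matrices. A client can therefore affect the result even if it has no data and always agrees with the consensus.

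**(2). Traffic that can be rerouted is cheap to forget.** The missing messages leave surpluses at some neighbors and deficits at others. When the surviving network can carry one to the other, the effect on the model is small. When it cannot, some losses consistent with the trajectory turn the imbalance into a shift of the model.

**(3). Short detours matter.** A ring stays connected after a departure, but its only detour is long. Graphs that mix equally slowly and have short detours behave almost like a central server.

**Our Contributions.** Consider $N$ clients, $T$ rounds of $K$ local steps, step size $\gamma$, and $L$-smooth losses.

- We give a certificate $\Upsilon^*$ that is optimal on every trajectory. A simple estimate lies within $\frac52\Upsilon^*$ of the retrained model, and no estimate based on the trajectory can guarantee error below $\Upsilon^*/32$ (Theorems 4.2 and 4.3).
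- We turn it into an algorithm, **REROUTE-DU**, which is certified under data-dependent checkpoints and any number of requests (Theorems 4.4 and 4.6).
- For convex losses with initial suboptimality at most $\Delta$, the average client has $\Upsilon^*=O(T\sqrt{\gamma K\Delta}/N)$ for every sequence of positive semidefinite mixing matrices. The ring attains this rate. On static graphs with short detours, the bound improves by a factor $\sqrt{\gamma LK}$, up to logarithms, and matches the bound for centralized averaging (Theorems 5.2–5.4).

## 2. Related Work

**Machine Unlearning** Early certificates use convexity and worst-case constants (Sekhari et al., 2021). Guo et al. (2020) also fix the noise in advance and retrain when an observed residual grows too large, a principle we adopt. Rollback to a checkpoint appears in Fraboni et al. (2024) and Mu and Klabjan (2025). Subtracting recorded updates appears in Graves et al. (2021). Recent work adapts the noise to the deleted point (Benarroch et al., 2026) or to the retained set (Heinzler et al., 2026). These works involve no communication graph.

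**Decentralized Unlearning** Certified methods include PDUDT (Qiao et al., 2025), RR-DU (Lamri and Maniatakos, 2025), CDU (Wu et al., 2026b) and TRACE-DU. We know of no earlier certificate with a matching lower bound on each decentralized trajectory. When data are replaced and the graph is kept, convex decentralized SGD has graph-independent stability (Richards and Rebeschini, 2020; Le Bars et al., 2024). Theorem 5.3 shows that departure behaves differently. Kuruzov and Murzina (2026) study departures with the opposite aim of preserving the departed objectives.

*Table 1.* Certified decentralized unlearning. The first two columns for earlier methods follow Wu et al. (2026a).

| Method | Dynamic topology | Trajectory-based bound | Proved optimal on every trajectory |
|---|---|---|---|
| PDUDT, CDU | yes | no | no |
| RR-DU | no | no | no |
| TRACE-DU | yes | fails (Example 3.3) | no |
| **REROUTE-DU** | yes | yes | yes |

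## 3. Preliminaries

**Decentralized Learning** Training has $H=TK$ steps. Let $F_i^t$ be the loss on the sample that client $i$ uses at step $t$. Starting from $x_i^0=0\in\mathbb R^d$,

$$y_i^t=x_i^t-\gamma\nabla F_i^t(x_i^t),\qquad x_i^{t+1}=\sum_jQ^t_{ij}y_j^t. \tag{1}$$

Each $Q^t$ is symmetric, nonnegative and stochastic, and $Q^t=I$ unless $K$ divides $t+1$. Sample indices and matrices are chosen independently of the data. We write $|\cdot|$ for the Euclidean norm and a bar for the average over clients.

**Assumption 3.1.** We have $\gamma L\le1$. For some $\kappa\in[-L,L)$, both $F_i^t-\frac\kappa2|\cdot|^2$ and $\frac L2|\cdot|^2-F_i^t$ are convex for all $i,t$.

Put $G=1-\gamma\kappa$ and $\lambda=\gamma(L-\kappa)/G\in(0,1]$. The factor $G$ bounds the expansion of one SGD step, as in Hardt et al. (2016).

*Table 2.* The three curvature classes.

| Losses | $\kappa$ | $G$ | $\lambda$ |
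|---|---|---|---|
| Non-convex | $-L$ | $1+\gamma L$ | $2\gamma L/(1+\gamma L)$ |
| Convex | $0$ | $1$ | $\gamma L$ |
| Strongly convex | $>0$ | $1-\gamma\kappa$ | $\gamma(L-\kappa)/(1-\gamma\kappa)$ |

**Decentralized Unlearning** A set $S$ of clients departs, leaving $n=N-|S|\ge1$. *Retraining* runs (1) on these $n$ clients, with their own samples and with symmetric stochastic matrices $P^t$. Its iterates are $\omega_i^t$.

Section 4 allows any $P^t$. The default is the *self-loop rule*, which deletes $S$ and adds $\sum_{c\in S}Q^t_{ic}$ to the diagonal entry of each retained client $i$.

The learner $\mathcal A$ releases its final average plus $\mathcal N(0,\sigma^2I)$, where $\sigma$ is fixed in advance.

**Definition 3.2** (Client-wise unlearning). Two laws are $(\epsilon,\delta)$-indistinguishable if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm achieves $(\epsilon,\delta)$-unlearning if its output is $(\epsilon,\delta)$-indistinguishable from the release of $\mathcal A$ after retraining.

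Let $\mu(\epsilon,\delta)$ be the largest $m$ for which $\mathcal N(0,1)$ and $\mathcal N(m,1)$ are $(\epsilon,\delta)$-indistinguishable. Two Gaussians with covariance $\sigma^2I$ are indistinguishable exactly when their means are within $\sigma\mu(\epsilon,\delta)$ (Balle and Wang, 2018).

Theorem 4.4 of Wu et al. (2026a) bounds the effect of removing client $c$ by a weighted sum of the disagreements $|x_c-\bar x|$ after mixing. Under exact averaging this sum vanishes for all losses, so the bound cannot hold. Measuring disagreement before mixing does not repair it.

**Example 3.3.** Take three clients, $K=d=1$, and a mixing matrix with diagonal entries $1/2$ and all other entries $1/4$. Use the convex losses

$$F_1(x)=-x,\qquad F_2(x)=x+\tfrac12\max\{0,-x-\gamma/3\}^2,\qquad F_3=0.$$

Training gives $x^t=(\alpha_t,-\alpha_t,0)$ with $\alpha_{t+1}=(\alpha_t+\gamma)/4<\gamma/3$. Client 3 has zero gradient and equals the average before and after every mixing step. Remove it by the self-loop rule. Then $\omega^1=(\gamma/2,-\gamma/2)$ and $\bar\omega^2=\gamma^2/12$, whereas $\bar x^2=0$.

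## 4. Our Method

### 4.1. Trajectory-Aware Unlearning via Rerouting

**Sensitivity Bound with Rerouting.** A *record* is any family $(x_i^t,y_i^t)$ on the retained clients with $x_i^0=0$ and $y_i^t=x_i^t-\gamma\nabla F_i^t(x_i^t)$. Training produces one. Define its *residual* $b$ and its *estimate* $\hat\omega$ by

$$b^t=G^{H-1-t}\,(P^ty^t-x^{t+1}),\qquad \hat\omega=\frac1n\sum_i\Big(x_i^H+\sum_{t<H}b_i^t\Big). \tag{2}$$

Neither needs a new gradient. For convex losses, $\hat\omega$ is the average total update of the retained clients. For the training record under the self-loop rule, the residual is the traffic exchanged with the departed clients:

$$b_i^t=G^{H-1-t}\sum_{c\in S}Q_{ic}^t(y_i^t-y_c^t). \tag{3}$$

**Definition 4.1.** A *rerouting* consists of vectors $\ell_i^t$ for $0\le t\le H$ and $J_{ij}^t$ for $0\le t<H$, with $\ell^0=0$ and $\sum_jP_{ij}^tJ_{ij}^t=0$. Its *leftover* is

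$$e_j^t=b_j^t+\sum_iP_{ij}^t(\ell_i^t+J_{ij}^t)-\ell_j^{t+1}. \tag{4}$$

Its *cost* is $\Upsilon=\frac1n\sum_ir_i^H$, where $r^0=0$ and

$$s_i^t=(1-\lambda)r_i^t+\lambda\sqrt{(r_i^t)^2+|\ell_i^t|^2},\qquad r_j^{t+1}=|e_j^t|+\sum_iP_{ij}^t\sqrt{(s_i^t)^2+|J_{ij}^t|^2}. \tag{5}$$

Let $\Upsilon^*$ be the infimum of the cost over all reroutings.

Client $i$ holds a correction $\ell_i^t$ and passes $\ell_i^t+J_{ij}^t$ to neighbor $j$. Holding costs at most $\lambda|\ell_i^t|$ per step. Steering by $J$ is charged in quadrature, and the leftover is charged in full.

For a given rerouting, (5) is a gossip protocol on scalars. Minimizing the cost is a second-order cone program.

**Theorem 4.2** (Validity). *Under Assumption 3.1, every record satisfies*
$$|\bar\omega^H-\hat\omega|\le\tfrac52\Upsilon^*.$$

In the setting of (3), the choice $\ell=J=0$ gives a bound that each departing client can evaluate from its own messages:

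$$\Upsilon^*\le\frac1n\sum_{c\in S}\sum_{t<H}G^{H-1-t}\sum_iQ_{ic}^t\,|y_i^t-y_c^t|. \tag{6}$$

Rerouting can improve greatly on (6). Our main result says that no other use of the record improves on rerouting by more than a constant.

**Theorem 4.3** (Optimality on every trajectory). *Let $d\ge2$. Fix any record and any matrices $P^t$. There are two families of quadratic losses $(F_i^t)^+$ and $(F_i^t)^-$ that satisfy Assumption 3.1, have the recorded gradients at the recorded points, and give retrained models with*
$$|\bar\omega^H_+-\bar\omega^H_-|\ge\Upsilon^*/16.$$

**Checkpoint Selection.** Retraining cannot depend on the departed data, so we keep $\sigma$ fixed. The trajectory decides only how much is recomputed.

**Algorithm 1 REROUTE-DU**

---

**Input:** a record, the retained matrices $P^t$, and $\epsilon,\delta,\sigma$.

1. Compute $b$ from (2).
2. Choose a checkpoint $U\le H$ and a rerouting of $(b^t\mathbf 1_{t<U})_t$ with $\frac52\Upsilon\le\sigma\mu(\epsilon,\delta)$. Later checkpoints are cheaper, and $U=0$ always qualifies.
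3. From $x^U$, rerun steps $U,\dots,H-1$ with the matrices $P^t$ and the same samples. Overwrite that part of the record.
4. Release $\hat\omega+\mathcal N(0,\sigma^2I)$, using the new record.

---

**Theorem 4.4.** *Under Assumption 3.1, REROUTE-DU achieves $(\epsilon,\delta)$-unlearning.*

Call an unlearner *trajectory-only* if it reads the training trajectory, the matrices and the departed clients' losses, and makes no further query to retained losses.

**Corollary 4.5** (Noise threshold). *Suppose that $d\ge2$, $(1+e^\epsilon)\delta<1$, and training makes one pass over the data in a fixed order. For every training trajectory:*

1. *If $\sigma>\frac52\Upsilon^*/\mu(\epsilon,\delta)$, then REROUTE-DU can take $U=H$ and compute no gradients.*
2. *If $\sigma<\frac1{16}\Upsilon^*/\mu(2\epsilon,(1+e^\epsilon)\delta)$, then no trajectory-only unlearner is certified for all losses that satisfy Assumption 3.1 and produce this trajectory.*

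### 4.2. Extension to Sequential Unlearning Requests

Theorem 4.2 does not require the record to come from a single training run. For each new request, we drop the departing clients from the current record and apply Algorithm 1 again.

**Theorem 4.6.** *Under Assumption 3.1, for every fixed sequence of requests, each release achieves $(\epsilon,\delta)$-unlearning of all clients removed so far. The same $\sigma$ is used throughout.*

## 5. Noise Rates on Networks

We now bound $\Upsilon^*$ before training.

**Assumption 5.1.** The losses are convex and $L$-smooth, with $F_i^t(0)-\inf F_i^t\le\Delta$. Also $\gamma L\le1/2$ and $Q^t\succeq0$.

The last condition covers lazy gossip, pairwise averaging and exact averaging. We assume no bound on gradients or heterogeneity. Take $\kappa=0$ and put $R=\sqrt{\gamma H\Delta}$. By (11) below, all iterates have norm at most $\sqrt2R$.

**Theorem 5.2** (All dynamic networks). *Under Assumption 5.1 and the self-loop rule, a uniformly random set of $m$ departing clients satisfies*
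$$\mathbb E\,\Upsilon^*\le\frac{2mR\sqrt T}{N-m}.$$

Markov's inequality turns this into a choice of noise. If $\sigma>5mR\sqrt T/(\beta(N-m)\mu(\epsilon,\delta))$, then at most a fraction $\beta$ of these sets need any rollback. Every set is still certified.

**Theorem 5.3** (The ring attains this rate). *There is an absolute constant $c_*>0$ with the following property. Take the ring with $Q_{ii}=1/2$ and $Q_{i,i\pm1}=1/4$. Let $d\ge4$, $\gamma L\le1/2$, $\gamma LH\ge1$ and $2\le T\le c_*N^2$. There are two instances satisfying Assumption 5.1, each with one fixed loss per client, whose training trajectories are identical. Removing any one client by the self-loop rule gives*
$$|\bar\omega_+^H-\bar\omega_-^H|\ge c_*R\sqrt T/N.$$

For the next result, write $\Upsilon_c^*$ for the certificate when $S=\{c\}$. The *star–mesh rule*, also called Kron reduction (Dörfler and Bullo, 2013), links the neighbors of $c$ by setting
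$$P_{ij}=Q_{ij}+Q_{ic}Q_{cj}/(1-Q_{cc}).$$
The added term is zero if $Q_{cc}=1$.

A graph has *detour resistance* at most $B$ if, after deleting any client, any two of its neighbors have effective resistance at most $B$. Here the conductances are the $Q_{ij}$.

**Theorem 5.4** (Detours recover the centralized bound). *Suppose Assumption 5.1 holds and every round uses the same matrix $Q$.*

*(a) Under the star–mesh rule, on every graph,*
$$\frac1N\sum_c\Upsilon_c^*\le2\sqrt{\gamma LK}\;\frac{R\sqrt T}{N-1}.$$

*(b) Under the self-loop rule, if all $Q_{ii}\ge1/2$ and the detour resistance is at most $B$, then for an absolute constant $C$,*
$$\frac1N\sum_c\Upsilon_c^*\le C(1+B)(\ln N)^{3/2}\sqrt{\gamma LK}\;\frac{R\sqrt T}{N-1}.$$

Centralized averaging is the case $Q_{ij}=1/N$ of part (a). Part (b) needs no new links and covers, for example, tori of any fixed dimension at least two.

Now compare the ring with the graph $Q_{ii}=1/2$, $Q_{i,i\pm1}=Q_{i,i\pm2}=1/8$, which has $B\le24$. Both graphs have spectral gap $\Theta(N^{-2})$. Take $T=\lfloor c_*N^2\rfloor$ and $\gamma LH=1$, and fix $\epsilon,\delta$.

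- On the ring, Theorem 5.3 and the proof of Corollary 4.5 force trajectory-only unlearning to use noise $\Omega(R)$ for every client.
- On the second graph, noise $O(R\log^{3/2}N/N)$ suffices for 99% of the clients.

## 6. Conclusion

A decentralized trajectory determines the retrained model to within a constant multiple of the cheapest rerouting cost, and no more accurately. This gives a correct trajectory-aware unlearning algorithm for dynamic networks. For convex losses, short detours around each client bring the average noise close to the centralized bound, however slowly a static network mixes.

## A. Appendix

### A.1. Details of Theoretical Results

For vector fields on the clients, write $\langle v,w\rangle=\sum_iv_i\cdot w_i$ and $\|v\|^2=\langle v,v\rangle$.

**The adjoint identity.** Let $\tilde F=F_i^t-\frac\kappa2|\cdot|^2$, $v=\omega_i^t-x_i^t$, and $h=\frac\gamma G(\nabla\tilde F(\omega_i^t)-\nabla\tilde F(x_i^t))$. Since $\tilde F$ is convex and $(L-\kappa)$-smooth, co-coercivity gives $h\cdot v\ge|h|^2/\lambda$.

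Set $A_i^t=hh^\top/(h\cdot v)$, or $A_i^t=0$ if $h=0$. Then $h=A_i^tv$ and $0\preceq A_i^t\preceq\lambda I$. Hence $z^t=G^{H-t}(\omega^t-x^t)$ satisfies

$$z^0=0,\qquad z^{t+1}=P^t(I-A^t)z^t+b^t. \tag{7}$$

For a unit vector $u$, define the *adjoint* by

$$\psi_i^H=u,\qquad\phi^t=P^t\psi^{t+1},\qquad\psi_i^t=(I-A_i^t)\phi_i^t.$$

All these vectors have norm at most 1. By (7), $\langle\psi^{t+1},z^{t+1}\rangle=\langle\psi^t,z^t\rangle+\langle\psi^{t+1},b^t\rangle$. Summing over $t$ gives

$$n\,u\cdot(\bar\omega^H-\hat\omega)=\sum_{t<H}\langle\psi^{t+1}-u,\,b^t\rangle. \tag{8}$$

**Summation by parts.** For fields $w^0,\dots,w^H$ with $w^H=0$, put

$$a^t=P^tw^{t+1}-w^t,\qquad f_{ij}^t=w_j^{t+1}-(P^tw^{t+1})_i.$$

Substitute (4), and use $\ell^0=0$ and $\sum_jP^t_{ij}J^t_{ij}=0$. Every rerouting satisfies

$$\sum_t\langle w^{t+1},b^t\rangle=\sum_t\Big(\langle w^{t+1},e^t\rangle-\langle a^t,\ell^t\rangle-\sum_{i,j}P^t_{ij}\,f^t_{ij}\cdot J^t_{ij}\Big). \tag{9}$$

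#### A.1.1. Proof of Theorem 4.2

Fix $u$ and a rerouting, and take $w=\psi-u$. Then $|w_i^t|\le2$, $|f_{ij}^t|\le2$, and $a_i^t=A_i^t\phi_i^t$ has norm at most $\lambda$. Since $A^2\preceq\lambda A$ and $\lambda\le1$,

$$|\phi_i^t|^2-|\psi_i^t|^2\ge|a_i^t|^2/\lambda.$$

The variance identity gives

$$\sum_jP^t_{ij}|f_{ij}^t|^2=\sum_jP^t_{ij}|\psi_j^{t+1}|^2-|\phi_i^t|^2.$$

For $\alpha\ge2$, $0\le p\le2$ and $r,v\ge0$, Cauchy–Schwarz gives

$$\alpha\sqrt{r^2+v^2}\ge r\sqrt{\alpha^2-p^2}+pv\ge(\alpha-p^2/2)\,r+pv. \tag{10}$$

Define weights $\alpha_i^t=2+|\psi_i^t|^2/2$ and $\beta_i^t=2+|\phi_i^t|^2/2$. Apply (10) with $p=|f_{ij}^t|$ to the second formula in (5):

$$\sum_j\alpha_j^{t+1}r_j^{t+1}\ge2\sum_j|e_j^t|+\sum_i\beta_i^ts_i^t+\sum_{i,j}P^t_{ij}|f_{ij}^t||J_{ij}^t|.$$

Apply it with $p=|a_i^t|/\lambda$ to the first formula:

$$\beta_i^ts_i^t\ge\Big(\beta_i^t-\frac{|a_i^t|^2}{2\lambda}\Big)r_i^t+|a_i^t||\ell_i^t|\ge\alpha_i^tr_i^t+|a_i^t||\ell_i^t|.$$

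So the increase of $\sum_i\alpha_i^tr_i^t$ at step $t$ is at least the $t$-th term on the right of (9). Since $r^0=0$ and $\alpha_i^H=5/2$, equations (8) and (9) give $u\cdot(\bar\omega^H-\hat\omega)\le\frac52\Upsilon$. Optimize over $u$ and the rerouting. ∎

#### A.1.2. Proof of Theorem 4.3

We first find a field that witnesses the value $\Upsilon^*$. We then show that actual losses realize a multiple of this field as part of their adjoint.

For a field $w$ with $w^H=0$, define

$$q_i^t=\frac{|a_i^t|^2}\lambda+\sum_jP^t_{ij}|f_{ij}^t|^2,\qquad V^H=0,\qquad V^t=q^t+P^tV^{t+1}.$$

Thus $V_i^t$ is the expected sum of $q$ along the gossip random walk started from $i$ at time $t$. Call $w$ *admissible* if $|w_i^t|\le1$, $|a_i^t|\le\lambda$ and $V_i^t\le2$ for all $i,t$.

**Lemma A.1.** *Some admissible $w$ satisfies $\sum_t\langle w^{t+1},b^t\rangle=n\Upsilon^*$.*

*Proof.* Treat $e$ in (5) as a free variable, and put $\mathcal C(e,\ell,J)=\sum_ir_i^H$. By induction on $t$, each $r_i^t$ is a seminorm of $(e,\ell,J)$, so $\mathcal C$ is a seminorm.

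Let $\mathcal Z$ be the subspace of triples that satisfy (4) with $b=0$. Then $n\Upsilon^*$ is the $\mathcal C$-distance from $(b,0,0)$ to $\mathcal Z$. By Hahn–Banach, there is a linear functional $\Lambda$ with $|\Lambda|\le\mathcal C$ that vanishes on $\mathcal Z$ and has $\Lambda(b,0,0)=n\Upsilon^*$.

Define $w^1,\dots,w^H$ by $\Lambda(e,0,0)=\sum_t\langle w^{t+1},e^t\rangle$. Set $w^0=P^0w^1$, so that $a^0=0$. The variable $\ell^H$ costs nothing and can cancel any $e^{H-1}$, so $w^H=0$. Since $\Lambda$ vanishes on $\mathcal Z$, identity (9) with $b=0$ gives

$$\Lambda(0,\ell,J)=-\sum_t\Big(\langle a^t,\ell^t\rangle+\sum_{i,j}P^t_{ij}f^t_{ij}\cdot J^t_{ij}\Big).$$

A single nonzero $e_i^t$ has $\mathcal C=|e_i^t|$. A single nonzero $\ell_i^t$ with $0<t<H$ has $\mathcal C=\lambda|\ell_i^t|$. Hence $|w_i^t|\le1$ and $|a_i^t|\le\lambda$.

To bound $V=V_{i_0}^{t_0}$, let $\pi^{t_0}$ be the point mass at $i_0$ and $\pi^{t+1}=P^t\pi^t$. For $t_0\le t<H$, take

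$$\ell_i^t=-\pi_i^ta_i^t/\lambda,\qquad J_{ij}^t=-\pi_i^tf_{ij}^t,$$

and set everything else to zero. Then $\Lambda(0,\ell,J)=V$.

Recursion (5) is monotone, so we can bound $\mathcal C$ by starting it from $r^{t_0}=\pi^{t_0}$. Then $s^t\ge r^t\ge\pi^t$. Using $\sqrt{r^2+v^2}\le r+v^2/(2r)$, step $t$ increases $\sum_ir_i^t$ by at most $\frac12\sum_i\pi_i^tq_i^t$. Therefore $V\le\mathcal C\le1+V/2$, and so $V\le2$. ∎

**Lemma A.2.** *Let $w$ be admissible, and let $u$ be a unit vector orthogonal to every $w_i^t$. There are matrices $0\preceq A_i^t\preceq\lambda I$ whose adjoint has the form $\psi_i^t=w_i^t/16+\rho_i^tu$ with scalars $\rho_i^t$.*

*Proof.* Put $D_i^t=1-|\psi_i^t|^2\ge0$. We construct the matrices backward in time, maintaining

$$\rho_i^t\ge\tfrac12,\qquad D_i^t+4(D_i^t)^2\le V_i^t/32.$$

In particular, $D_i^t\le1/16$. Both conditions hold at time $H$ with $\rho_i^H=1$.

Assume they hold at time $t+1$, and fix $i$. Below, $\mathbb E$ and $\operatorname{Var}$ refer to quantities at time $t+1$, at a client $j$ drawn with probability $P_{ij}^t$.

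*Construction.* Write $\phi=\phi_i^t=\mathbb Ew/16+(\mathbb E\rho)u$ and $a'=a_i^t/16$. For $h=a'+\theta u$,

$$\lambda\,h\cdot\phi-|h|^2=\lambda\,a'\cdot\mathbb Ew/16+\lambda\theta\,\mathbb E\rho-|a'|^2-\theta^2.$$

This is at most zero at $\theta=-|a'|$. At $\theta=|a'|$ it is at least $\lambda|a'|(\frac12-\frac1{16}-\frac18)\ge0$. Choose a root with $|\theta|\le|a'|$.

Set $A_i^t=\lambda hh^\top/|h|^2$, or zero if $h=0$. Then $A_i^t\phi=h$. So $\psi_i^t=\phi-h$ has the required form, with $\rho_i^t=\mathbb E\rho-\theta>0$. Moreover,

$$0\le|\phi|^2-|\psi_i^t|^2\le2|h|^2/\lambda\le|a_i^t|^2/(64\lambda).$$

*The invariant.* At time $t+1$ we have $\rho^2=1-D-|w|^2/256$ and $\rho\ge1/2$. Hence

$$|\rho_j-\rho_k|\le|D_j-D_k|+|w_j-w_k|/128.$$

Squaring and averaging over independent $j,k$ gives

$$\operatorname{Var}\psi=\operatorname{Var}(w)/256+\operatorname{Var}\rho\le2\operatorname{Var}D+\operatorname{Var}(w)/64.$$

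Since $D_i^t-\mathbb ED=\operatorname{Var}\psi+|\phi|^2-|\psi_i^t|^2$, we obtain

$$0\le D_i^t-\mathbb ED\le2\operatorname{Var}D+q_i^t/64.$$

As $q_i^t\le2$, this gives $D_i^t\le1/8$, and so $1+4D_i^t+4\mathbb ED\le2$. Consequently,

$$D_i^t+4(D_i^t)^2\le\mathbb ED+4(\mathbb ED)^2+2(D_i^t-\mathbb ED)\le\mathbb E[D+4D^2]+\frac{q_i^t}{32}\le\frac{V_i^t}{32}.$$

Finally, $(\rho_i^t)^2\ge1-\frac1{16}-\frac1{256}$ and $\rho_i^t>0$, so $\rho_i^t\ge1/2$. ∎

*Proof of the theorem.* Take $w$ from Lemma A.1, and project it orthogonally to a coordinate vector $u$. This preserves admissibility. Averaged over the $d$ choices of $u$, the pairing with $b$ is $(1-1/d)n\Upsilon^*$. So some choice leaves $\sum_t\langle w^{t+1},b^t\rangle\ge n\Upsilon^*/2$.

Lemma A.2 gives matrices $A^+$ with adjoint $w/16+\rho u$. Conjugating them by $2uu^\top-I$ gives matrices $A^-$ with adjoint $-w/16+\rho u$. With $g_i^t=(x_i^t-y_i^t)/\gamma$, define

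$$(F_i^t)^\pm(x)=g_i^t\cdot(x-x_i^t)+\tfrac12(x-x_i^t)^\top\Big(\kappa I+\frac G\gamma(A_i^t)^\pm\Big)(x-x_i^t).$$

These losses have the recorded gradients. Their Hessians lie between $\kappa I$ and $LI$, and (7) holds with $A^\pm$. Subtracting the two instances of (8) gives

$$n\,u\cdot(\bar\omega_+^H-\bar\omega_-^H)=\tfrac18\sum_t\langle w^{t+1},b^t\rangle\ge n\Upsilon^*/16.\qquad∎$$

#### A.1.3. Proofs of Theorem 4.4, Corollary 4.5 and Theorem 4.6

Condition on all sample indices and matrices. After step 3, the record has residual $b^t\mathbf 1_{t<U}$. Theorem 4.2 gives $|\bar\omega^H-\hat\omega|\le\sigma\mu(\epsilon,\delta)$, however $U$ was chosen. The two conditional Gaussian laws are therefore indistinguishable. Averaging the defining inequalities removes the conditioning and proves Theorem 4.4.

This argument applies to any input record. Dropping clients and performing step 3 both produce records, so Theorem 4.6 follows.

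Part 1 of Corollary 4.5 follows from step 2. For part 2, use the two families from Theorem 4.3 and keep the departed clients' losses unchanged. They generate the same training trajectory, so a trajectory-only unlearner has the same output law on both.

If it were certified on both, the laws $\mathcal N(\bar\omega^H_\pm,\sigma^2I)$ would be $(2\epsilon,(1+e^\epsilon)\delta)$-indistinguishable. This would force $\Upsilon^*/16\le\sigma\mu(2\epsilon,(1+e^\epsilon)\delta)$. ∎

#### A.1.4. Proof of Theorem 5.2

Let $g=\nabla F(x)$ for one of the losses. Convexity and smoothness give

$$g\cdot x\ge F(x)-F(0)\ge|g|^2/(2L)-\Delta.$$

Since $\gamma L\le1/2$,

$$|x-\gamma g|^2\le|x|^2+2\gamma\Delta-\frac\gamma{2L}|g|^2. \tag{11}$$

Since $0\preceq Q^t\preceq I$, we also have $\|y\|^2-\|Q^ty\|^2\ge\langle y,(I-Q^t)y\rangle$. Summing over all clients and steps gives

$$\sum_t\langle y^t,(I-Q^t)y^t\rangle+\frac\gamma{2L}\sum_t\|g^t\|^2\le2NR^2. \tag{12}$$

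Put $\mathcal E_c=\sum_t\sum_iQ_{ic}^t|y_i^t-y_c^t|^2$. By (12), $\sum_c\mathcal E_c\le4NR^2$.

Only $T$ steps involve communication. By Cauchy–Schwarz, the term of client $c$ in (6) is at most $\sqrt{T\mathcal E_c}/n$. Its average over $c$ is at most $2R\sqrt T/n$. Sum over the $m$ random clients. ∎

#### A.1.5. Proof of Theorem 5.3

It suffices to take $d=4$ and write the model as $(p,q)\in\mathbb C^2$. Let $c_0>0$ be a small constant. If $c_*$ is small enough, then $\sqrt T/n\le c_0$, and some multiple $\vartheta$ of $2\pi/N$ satisfies $c_0/2\le\vartheta\sqrt T\le c_0$. Put $\zeta=e^{\mathrm i\vartheta}$.

*The losses.* Let $\Gamma=R/(2\gamma H)$. Let $\varphi'$ equal $-\Gamma$ on $(-\infty,R/2]$, then rise with slope $L$ to zero and stay there. For a small constant $\eta\le1/2$, define

$$F_j^\pm(p,q)=\varphi\big(\operatorname{Re}(p\zeta^{-j})\big)+\frac{\eta}{2\gamma H}\big(\operatorname{Re}(q\zeta^{-j})\mp\operatorname{Im}(p\zeta^{-j})\big)^2.$$

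The two terms are convex and $L$-smooth, and they act in orthogonal directions. Also $F_j^\pm(0)-\inf F_j^\pm=\Gamma R/2+\Gamma^2/(2L)\le\Delta$. So Assumption 5.1 holds.

*Training.* In both instances, $q_j^t=0$ and $p_j^t$ is a common real multiple of $\zeta^j$. The quadratic term has zero gradient at these points, so the trajectories coincide.

A local step adds $\gamma\Gamma$ to the amplitude. Mixing multiplies it by $\cos^2(\vartheta/2)\ge1-c_0^2/(4T)$. The amplitude $\alpha_k$ just before the $k$-th mixing therefore lies in $[kR/(4T),R/2]$.

*Retraining.* By rotational symmetry, we may remove client 0. This leaves the path $1,\dots,n$. In round $k$, the residual is $\alpha_k(\zeta-1)/4$ at client 1 and its conjugate at client $n$.

Let $(v^t,0)$ be the retraining run with $\eta=0$, and let $\ell^t$ be $v^t$ minus the $p$-coordinates of the training run. Then

$$\ell^{t+1}=P^t\ell^t+b^t,\qquad\sum_j|\ell_j^t|\le TR\vartheta/4\le R\sqrt T.$$

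At $(v_j^t,0)$, the quadratic term changes a local step by at most $\sqrt2\eta|\ell_j^t|/H$. Local steps and mixing do not increase the sum of distances over clients. Hence $\sum_j|\omega_j^t-(v_j^t,0)|\le\sqrt2\eta R\sqrt T$.

Mixing preserves sums. Adding up the $q$-gradients, the $q$-coordinate $\bar q_\pm$ of $\bar\omega^H_\pm$ satisfies

$$\pm n\operatorname{Im}\bar q_\pm\ge\frac\eta H\sum_{t<H}X_t-2\eta^2R\sqrt T,\qquad X_t=\sum_j\sin(\vartheta j)\operatorname{Im}(\ell_j^t\zeta^{-j}). \tag{13}$$

*The main term.* Let $Z_h$ be the walk on the path after $h<T$ steps from client 1. The two ends contribute equally to $X_t$. After $h$ further mixings, the residual of round $k$ contributes

$$\alpha_k\sin(\vartheta/2)\;\mathbb E\big[\sin(\vartheta Z_h)\cos(\vartheta(Z_h-\tfrac12))\big]. \tag{14}$$

We can write $Z_h=\frac12+\operatorname{dist}(S_h+\frac12,2n\mathbb Z)$, where $S_h$ is the lazy walk on $\mathbb Z$ from 0. We have $\mathbb ES_h^2=h/2$, and $\mathbb E\max(1,|S_h|)\ge c_1\sqrt{h+1}$ for an absolute constant $c_1>0$. Using $|x|-x^2/n\le\operatorname{dist}(x,2n\mathbb Z)\le|x|$, we get

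$$\mathbb EZ_h\ge c_1\sqrt{h+1}-(h+1)/n,\qquad\mathbb EZ_h^2\le h+2.$$

For $0\le b\le a$, we have $\sin a\cos b\ge\sin a-(1-\cos b)\ge a-a^2$. So the expectation in (14) is at least $(c_1-3c_0)\vartheta\sqrt{h+1}$.

Take $c_0\le c_1/6$. Then every $X_t$ is nonnegative. For $t\ge H/2$, at least $T/3$ rounds are complete, and summing (14) gives $X_t=\Omega(R\vartheta^2T^{3/2})=\Omega(R\sqrt T)$.

Thus $\frac1H\sum_tX_t\ge c_2R\sqrt T$ for an absolute constant $c_2\in(0,1]$. With $\eta=c_2/4$, inequality (13) gives $|\bar q_+-\bar q_-|\ge c_2^2R\sqrt T/(4n)$. ∎

#### A.1.6. Proof of Theorem 5.4

Let $Y^k$ be the models just before the $k$-th mixing, and let $M^k$ be the total local updates in round $k$. Then $Y^k=QY^{k-1}+M^k$, with $Y^0=0$. By (12), $\sum_k\|M^k\|^2\le4\gamma LKNR^2$.

We have $(I-Q)Y^k=\sum_{s<k}(I-Q)Q^sM^{k-s}$. For each eigenvalue $\theta\in[0,1]$ of $Q$, the sequence $(1-\theta)\theta^s$ sums to at most 1. Young's convolution inequality in each eigenspace gives $\sum_k\|(I-Q)Y^k\|^2\le\sum_k\|M^k\|^2$. By Cauchy–Schwarz,

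$$\frac1N\sum_c\sum_k|((I-Q)Y^k)_c|\le2\sqrt{\gamma LK}\,R\sqrt T. \tag{15}$$

**Part (a).** Under the star–mesh rule, the residual at client $i$ in round $k$ is $\frac{Q_{ic}}{1-Q_{cc}}((Q-I)Y^k)_c$. These weights sum to one. Take $\ell=J=0$ and apply (15).

**Part (b).** We show that the field of Lemma A.1 is nearly constant around a typical client. For a given $c$, let $P$ be its retained matrix, and define

$$[v]_c^2=\min_{m\in\mathbb R^d}\sum_{i\ne c}Q_{ic}|v_i-m|^2,\qquad\nu_c(s)=\sup\{[P^sg]_c:\max_i|g_i|\le1\}.$$

The variational formula for effective resistance gives $[v]_c^2\le B\langle v,(I-P)v\rangle$.

**Lemma A.3.** *For all $s\ge0$,*
$$\Big(\frac1N\sum_c\nu_c(s)^2\Big)^{1/2}=O\Big(\frac{(1+B)(\ln N)^{3/2}}{\sqrt{s+1}}\Big).$$

*Proof.* Put $\tau=1/(s+1)$.

*Step 1: the full graph.* Let $p_i$ be row $i$ of the stochastic matrix $\tau((1+\tau)I-Q)^{-1}$. Then $(1+\tau)p_c=\tau\mathbf 1_{\{c\}}+\sum_iQ_{ci}p_i$. The formula for the entropy of a mixture gives

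$$(1+\tau)\operatorname{Ent}(p_c)\ge\sum_iQ_{ci}\big(\operatorname{Ent}(p_i)+\mathrm{KL}(p_i\|p_c)\big).$$

Sum over $c$ and use $\operatorname{Ent}\le\ln N$. By Pinsker's inequality, $\chi_c=\sum_iQ_{ci}\|p_i-p_c\|_1^2$ has average at most $2\tau\ln N$.

*Step 2: deleting $c$.* Let $|g_i|\le1$ for $i\ne c$, and put $g_c=0$. Solve

$$((1+\tau)I-Q)v=\tau g,\qquad((1+\tau)I-P)v'=\tau g.$$

Both solutions are bounded by 1, and $\sum_iQ_{ic}|v_i-v_c|^2\le\chi_c$. On the retained clients, $h=v'-v$ satisfies

$$(((1+\tau)I-P)h)_i=Q_{ic}(v_i-v_c).$$

The right side sums to $\tau v_c$. Pair this equation with $h$, and on the right split $h$ into its weighted mean over the neighbors of $c$ and the remainder. This gives

$$\langle h,(I-P)h\rangle\le[h]_c\sqrt{\chi_c}+2\tau.$$

The resistance bound now yields $[h]_c\le B\sqrt{\chi_c}+\sqrt{2B\tau}$. Therefore

$$[v']_c\le(1+B)\sqrt{\chi_c}+\sqrt{2B\tau}. \tag{16}$$

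*Step 3: powers of $P$.* For a scalar field $g$ bounded by 1, consider the polynomial

$$\Phi(z)=\big(((1-z)I+z(2P-I))^{s+1}g\big)_i.$$

The matrix $2P-I$ is stochastic, so $|\Phi|\le1$ on $[0,1]$. By the spectral theorem, $|\Phi|\le\sqrt N$ on the disk $|z-\frac12|\le\frac12$.

Let $m=\lceil\log_2N\rceil$. By Cauchy's estimates, the degree-$m$ Taylor polynomial of $\Phi$ at $\frac12$ is bounded by 2 on $[\frac14,\frac34]$. Bernstein's inequality states that $|p'(0)|\le m\max_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $m$. After rescaling, it gives $|\Phi'(\frac12)|\le8m$.

Since $\Phi'(\frac12)=-2(s+1)((I-P)P^sg)_i$, the rows of $(s+1)(I-P)P^s$ have $\ell_1$ norm at most $4m$. So for any vector field $g$ bounded by 1, the field $v'=P^sg$ solves $((1+\tau)I-P)v'=\tau g'$ with $|g'_i|\le1+4m$. Apply (16), scaled by $1+4m$, and then Step 1. ∎

For each $c$, take $w$ from Lemma A.1. Put $W^k=w^{kK}$, extended by zero for $k>T$. Admissibility gives $|W_i^k|\le1$ and $|(W^k-PW^{k+1})_i|\le K\lambda$. Iterating $h=\lfloor1/(K\lambda)\rfloor$ times gives

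$$[W^k]_c\le\Theta_c:=\nu_c(h)+K\lambda\sum_{s<h}\nu_c(s).$$

By Lemma A.3, the root mean square of $\Theta_c$ over $c$ is $O((1+B)(\ln N)^{3/2}\sqrt{K\lambda})$. Splitting $W^k$ into its weighted neighbor mean and the remainder,

$$n\Upsilon_c^*=\sum_k\sum_{i\ne c}Q_{ic}\,W_i^k\cdot(Y_i^k-Y_c^k)\le\sum_k|((I-Q)Y^k)_c|+\Theta_c\sqrt{T\mathcal E_c}.$$

Average over $c$. Use (15) for the first term, and Cauchy–Schwarz with $\sum_c\mathcal E_c\le4NR^2$ for the second. Since $\lambda=\gamma L$, this proves (b). ∎

### A.2. Discussion

#### A.2.1. Scope and Future Work

The lower bounds concern trajectory-only methods. New gradient or Hessian queries may do better. Theorem 4.3 uses a separate loss at each step, so a method that exploits repeated samples may also do better on some trajectories. The upper bounds and Theorem 5.3 allow repeated samples.

For non-convex losses, the weights $G^{H-1-t}$ grow exponentially. Theorem 4.3 shows that they cannot be removed within this model.

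Our guarantee covers each released model and does not cover the stored record. Rollback must be able to replay the matrices $P^t$. We leave open a fast decentralized solver for the best rerouting, and the extension of Theorem 5.4 to dynamic graphs.

#### A.2.2. Comparison with Prior Work

The goal of a trajectory-based certificate with rollback comes from Fraboni et al. (2024) and Wu et al. (2026a). The relay effect is lost in Eq. (44) of the latter, which treats two different mixing matrices as equal. The omitted term is our residual $b$.

Several tools are borrowed:

- Worst-case analysis by interpolating losses belongs to performance estimation (Drori and Teboulle, 2014), which expresses such problems as semidefinite programs.
- The pairing of (5) with the bound on $V$ is modeled on Fefferman's $H^1$–BMO duality for martingales (see Garsia, 1973).
- Using the initial loss in place of a gradient bound follows Lei and Ying (2020).
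- Step 1 of Lemma A.3 adapts the entropy method of Benjamini et al. (2015).
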